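# Positive definite completion problems for stationary directed acyclic graphs: non-uniqueness and NP-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a finite directed acyclic graph (DAG), a partial matrix has at most one completion to a covariance matrix of the Gaussian Bayesian network, and a recursion decides whether it has one. We study this problem for stationary complex Gaussian networks on $\mathbb Z^d$ in which a site and its parents fill a box of order $n=(n_1,\dots,n_d)$. It then coincides with the multivariable autoregressive filter problem. We prove that there is always at most one completion if and only if $d=1$, or $d=2$ and $\min(n_1,n_2)=1$. For every other order, an open set of partial matrices has at least two completions. For order $(2,m)$ with $m\ge3$ odd, an open set has at least $2^{m-1}$. We also prove that deciding whether a completion exists is NP-hard for entries written in binary, already for the orders $(2,m)$. By contrast, there is at most one completion to an inverse covariance matrix, for every order.

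## 1. Introduction

A matrix indexed by $\mathbb Z^d$ is stationary if its $(u,v)$ entry is a function $c_{u-v}$ of the lag. A stationary Hermitian partial matrix of order $n$ specifies $c_k$, and hence $c_{-k}=\bar c_k$, for $0\le k_i\le n_i$. For example, in order $(1,1)$ its restriction to the sites $(0,0),(1,0),(0,1),(1,1)$ is

$$\begin{pmatrix}c_{00}&\bar c_{10}&\bar c_{01}&\bar c_{11}\\ c_{10}&c_{00}&?&\bar c_{01}\\ c_{01}&?&c_{00}&\bar c_{10}\\ c_{11}&c_{01}&c_{10}&c_{00}\end{pmatrix}.$$

The specified positions are the diagonal and the edges of a translation invariant DAG. We ask for completions that are covariance matrices of the corresponding Bayesian network.

For a finite undirected graph, Dempster [2] and Grone et al. [7] showed that the entries on the diagonal and the edges determine a covariance matrix of the graphical model. The reason is the strict concavity of entropy, and it applies equally to stationary fields [10]. Ben-David and Rajaratnam [1] treated finite DAGs. They proved that completions in the spaces $\mathrm{PD}_{\mathcal D}$ of covariance matrices and $\mathrm P_{\mathcal D}$ of inverse covariance matrices are unique, and that polynomially many arithmetic operations decide existence. Their recursion for $\mathrm{PD}_{\mathcal D}$ starts at a vertex without parents. A stationary network has no such vertex.

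Stationary completion in $\mathrm{PD}_{\mathcal D}$ is the *autoregressive filter problem*: find a polynomial $p$ of degree at most $n$, without zeros on the closed polydisc, such that $|p|^{-2}$ has the specified Fourier coefficients. For $d=1$ the Yule–Walker equations solve it. For $d=2$, Geronimo and Woerdeman [4] proved that it is equivalent to a finite positive definite completion problem with a rank condition. Other proofs and extensions appear in [3, 5, 9], and a numerical method in [11]. For $d\ge3$, Geronimo, Woerdeman and Wong [6] treated symmetric polynomials of total degree one, where the conditions are already transcendental. We are not aware of earlier results that classify the orders with a unique solution or determine the hardness of the problem.

We prove three results about completion in $\mathrm{PD}_{\mathcal D}$.

* Deciding existence is NP-hard for the orders $(2,m)$, with entries in binary (Theorem 4.2). Thus, unless P = NP, no polynomial time algorithm decides whether the conditions of [4] can be met.
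* For odd $m\ge3$, an open set of partial matrices of order $(2,m)$ has at least $2^{m-1}$ completions (Theorem 4.1).
* Uniqueness holds exactly for the orders $(n_1)$, $(n_1,1)$ and $(1,n_2)$. For all other orders it fails on an open set (Theorem 6.1).

As in [4], entries are complex. The hardness result also holds for real fields (Remark 4.1).

Section 2 sets up the models and recalls the theorem of [4]. Section 3 contains the cases of uniqueness. In §4 we reduce certain problems of order $(2,m)$ to a quadratic equation and deduce the first two results. Section 5 treats order $(1,1,1)$ by a different method, and §6 finishes the classification.

## 2. Preliminaries

### 2.1 Stationary DAG models

Let all $n_i\ge1$ and $\Lambda=\prod_i\{0,\dots,n_i\}$. The DAG $\mathcal D$ of order $n$ has vertex set $\mathbb Z^d$ and arrows $u-k\to u$ for $k\in\Lambda\setminus\{0\}$.

We consider centered, circularly symmetric Gaussian fields $(X_u)$ with a positive continuous spectral density $f$ on $\mathbb T^d$, so that $\operatorname{Cov}(X_u,X_v)=\hat f(u-v)$. Let $\mathrm{PD}_{\mathcal D}$ consist of the covariance matrices of those fields in which each $X_u$ is independent of its non-descendants given its parents. Let $\mathrm P_{\mathcal D}$ consist of their inverses, as operators on $\ell^2(\mathbb Z^d)$. The partial matrices form the real vector space

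$$\mathrm I_{\mathcal D}=\{(c_k)_{k\in\Lambda}\in\mathbb C^\Lambda: c_0\in\mathbb R\}.$$

A polynomial is *stable* if it has no zeros on the closed unit polydisc. Let $\mathcal S_n$ be the set of stable $p=\sum_{k\in\Lambda}p_kz^k$ with $p_0>0$.

**Lemma 2.1.** *A density $f$ gives an element of $\mathrm{PD}_{\mathcal D}$ if and only if $f=|p|^{-2}$ for some $p\in\mathcal S_n$. This $p$ is determined by $f$.*

*Proof.* Identify $X_u$ with $z^{-u}\in L^2(f)$. The Markov property says that some polynomial $q$ supported in $\Lambda$, with $q(0)=1$, is orthogonal to $z^{-v}$ for all $v\notin\mathbb N_0^d$. Equivalently, $\bar qf$ belongs to the polydisc algebra. Then $q\cdot\bar qf$ is a real valued element of that algebra, hence a constant, which is positive. So $q$ is stable and $f$ is a multiple of $|q|^{-2}$. The converse follows from $\bar p|p|^{-2}=1/p$. Finally, $\log|p|$ on $\mathbb T^d$ determines $\log p$ up to an imaginary constant. ∎

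Completions of $c$ in $\mathrm{PD}_{\mathcal D}$ therefore correspond to preimages of $c$ under the real analytic map

$$\Phi:\mathcal S_n\to\mathrm I_{\mathcal D},\qquad \Phi(p)=\big(\widehat{|p|^{-2}}(k)\big)_{k\in\Lambda}.$$

Identifying a polynomial with its coefficients, we regard $\mathcal S_n$ as an open subset of $\mathrm I_{\mathcal D}$.

**Definition 2.1.** The order $n$ is *ambiguous* if every element of some nonempty open subset of $\mathrm I_{\mathcal D}$ has at least two completions in $\mathrm{PD}_{\mathcal D}$.

**Lemma 2.2.** *Let $E\subseteq\mathrm I_{\mathcal D}$ be a real subspace that contains $1$, is invariant under $p(z)\mapsto p(sz)$ for $0\le s\le1$, and satisfies $\Phi(\mathcal S_n\cap E)\subseteq E$. If every point of a nonempty relatively open subset of $E$ has two preimages in $E$, then $n$ is ambiguous.*

*Proof.* The set $\mathcal S_n\cap E$ is connected. The derivative of $\Phi$ at $1$ sends $q$ to the coefficients of $-q-\bar q$ on $\Lambda$, so it is invertible. Hence the Jacobian determinant of the full map $\Phi$ vanishes only on a null subset of $\mathcal S_n\cap E$, whose image is null in $E$. Some point therefore has two regular preimages. Apply the inverse function theorem at both. ∎

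### 2.2 The theorem of Geronimo and Woerdeman

Let $d=2$. Given numbers $c_k=\bar c_{-k}$ for $k\in\Lambda-\Lambda$, put

$$\Gamma=(c_{u-v})_{u,v\in\Lambda},\qquad R=\{(k,l)\in\Lambda:k<n_1,\ l<n_2\}.\tag{2.1}$$

Conditional covariances below mean the corresponding Schur complements in $\Gamma$.

**Theorem 2.1** ([4]; in this form, [3, Corollary 2.7]). *The $c_k$, $k\in\Lambda-\Lambda$, are Fourier coefficients of $|p|^{-2}$ for some $p\in\mathcal S_n$ if and only if $\Gamma\succ0$ and*

$$\operatorname{Cov}(X_{k,n_2},X_{n_1,l}\mid X_R)=0\qquad(0\le k<n_1,\ 0\le l<n_2).\tag{2.2}$$

The matrix $\Gamma$ determines the regression of a site on its parents, and hence determines $p$. So completions of $c$ correspond bijectively to positive definite matrices (2.1) that agree with $c$ and satisfy (2.2). The *corner* entry $c_n$ does not occur in (2.2).

## 3. Completion problems with at most one solution

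### 3.1 Completion in $\mathrm P_{\mathcal D}$

For inverse covariance matrices, the uniqueness found in [1] persists. The proof is a form of the usual monotonicity argument for entropy.

**Proposition 3.1.** *For every order, a partial matrix has at most one completion in $\mathrm P_{\mathcal D}$.*

*Proof.* Let $p,q\in\mathcal S_n$, and suppose the Fourier coefficients of $|p|^2-|q|^2$ vanish on $\Lambda$. Since $(\Lambda-\Lambda)\cap\mathbb N_0^d=\Lambda$, they vanish on $\mathbb N_0^d$. So $|p|^2-|q|^2$ is orthogonal to the holomorphic function $\log(p/q)$. Taking real parts gives

$$\int_{\mathbb T^d}(|p|^2-|q|^2)(\log|p|-\log|q|)=0.$$

The integrand is nonnegative, so $|p|=|q|$ and $p=q$. ∎

### 3.2 Completion in $\mathrm{PD}_{\mathcal D}$

The next statement is classical for $d=1$ and a direct consequence of [4] for $d=2$.

**Proposition 3.2.** *If $d=1$, or $d=2$ and $\min(n_1,n_2)=1$, a partial matrix has at most one completion in $\mathrm{PD}_{\mathcal D}$.*

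*Proof.* For $d=1$, the covariance matrix of a site and its parents is fully specified. For order $(n_1,1)$, condition (2.2) reads $c_{k-n_1,1}=\sum_{j=0}^{n_1-1}\beta_jc_{k-j,1}$, where the $\beta_j$ depend only on the entries $c_{i,0}$. Taking $k=n_1-1,\dots,0$ determines the missing entries of $\Gamma$ in turn. ∎

## 4. The completion problem for order $(2,m)$

The *layer* $l$ consists of the sites $(0,l),(1,l),(2,l)$. The unknown entries of $\Gamma$ are $x_l=c_{-1,l}$ and $y_l=c_{-2,l}$ for $1\le l\le m$. We use the maximum norm for vectors, and $J$ denotes a matrix that reverses the order of coordinates.

### 4.1 A degenerate matrix

Let $m\ge2$, and let $b<1$ be close to $1$. Define $\Gamma^\circ$ by $c_{k,l}=0$ for $0<l<m$ and

$$c_{0,0}=1,\qquad c_{1,0}=\tfrac12,\qquad c_{2,0}=\tfrac{1-3b}4,$$

$$c_{1,m}=0,\qquad c_{0,m}=\tfrac3{4b},\qquad x_m=\tfrac{3(1+b)}{8b},\qquad y_m=\tfrac{3(1-b)^2}{16b}.$$

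Its corner $c_{2,m}=t^\circ$ is chosen below. For any $\Gamma$, set

$$U_l=(X_{0,l},X_{1,l})^\top,\qquad e_l=X_{2,l}-\tfrac{1+b}2X_{1,l}+bX_{0,l},$$

$$B_{i-j}=\operatorname{Cov}(U_i,U_j),\qquad g_{i-j}=\operatorname{Cov}(U_i,e_j).$$

At $\Gamma^\circ$, direct substitution gives

$$B_0=T:=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad g_l=0\ \ (-m<l\le m),\qquad \operatorname{Var}e_l=\tfrac34(1-b^2).\tag{4.1}$$

A subscript $-$ indicates deletion of the index $(2,m)$.

**Lemma 4.1.** *For $b<1$ close to $1$, independently of $m$, the following hold.*

(a) *The least eigenvalue of $\Gamma^\circ_-$ is at least a positive absolute constant times $1-b$.*

(b) *There are $t^\circ$ and $\psi=(1,\psi_1,\psi_2)^\top$, rational in $b$, such that $\Gamma^\circ v=0$, where $v$ equals $\psi$ on layer $0$, $J\psi$ on layer $m$, and zero elsewhere. Moreover $\psi\to(1,-1,1)^\top$ as $b\to1$.*

(c) *If $\Gamma=\Gamma^\circ+\Delta$ and $\Gamma_-\succ0$, then $\Gamma\succ0$ if and only if*

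$$S:=v^*\Delta v-(\Delta v)_-^*\,\Gamma_-^{-1}(\Delta v)_->0.\tag{4.2}$$

*In particular, increasing the corner of $\Gamma^\circ$ by a small $s>0$ makes it positive definite.*

*Proof.* (a) The blocks $(U_0,U_m),U_1,\dots,U_{m-1},e_0,\dots,e_{m-1}$ are mutually uncorrelated. The covariance matrix of the first is orthogonally similar to the direct sum of $T\pm JB_m$. At $b=1$ these are

$$\begin{pmatrix}1&5/4\\5/4&7/4\end{pmatrix},\qquad\begin{pmatrix}1&-1/4\\-1/4&1/4\end{pmatrix},$$

which are positive definite. Now use (4.1).

(b) Put $C_l=(c_{k-k',l})_{k,k'=0}^2$. The equation $\Gamma^\circ v=0$ is equivalent to $(C_0+JC_m)\psi=0$. At $b=1$,

$$C_0+JC_m=\begin{pmatrix}1+t^\circ&1/2&1/4\\1/2&7/4&5/4\\1/4&5/4&1\end{pmatrix}.$$

For $b$ near $1$, the last two rows determine $\psi$, and the first determines $t^\circ$.

(c) The number $S$ is the minimum of $w^*\Gamma w$ subject to $w_{(2,m)}=1$. When only the corner changes, $S=2s+O(s^2)$. ∎

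### 4.2 Reduction to a quadratic equation

Let $m\ge3$ be odd. Index $\mathbb R^m$ by $\mathbb Z/m$ and multiply vectors entrywise. Let $\Pi$ be the orthogonal projection onto $\mathcal H=\{\xi:\sum_j\xi_j=0\}$, and write $\hat\xi_l=m^{-1}\sum_j\xi_je^{-2\pi ijl/m}$.

Given $\alpha\in\mathbb R^m$, $\mu\in\{0,1\}$, $s\in\mathbb R$ and $\delta>0$, change the specified entries of $\Gamma^\circ$ by setting

$$c_{2,l}=\tfrac23\delta^2\hat\alpha_l\ \ (0<l<m),\qquad c_{0,m}=\tfrac3{4b}\Big(1-\tfrac{\mu\delta}{3b}\Big),\qquad c_{2,m}=t^\circ+s.\tag{4.3}$$

Put $Q=m(1+|\alpha|)/(1-b)$. The symbols $O_m$ and $O_*$ hide factors $m^C$ and $Q^C$, respectively. Here and below, $C$ denotes an absolute constant that may change from line to line.

**Proposition 4.1.** *There are absolute constants $C',C''$ with the following property. Suppose that $0<1-b\le m^{-C'}$ and $\delta\le Q^{-C''}$, and let $c\in\mathrm I_{\mathcal D}$ lie within $\delta^3$ of the partial matrix (4.3). On the ball*

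$$\mathcal B=\{\eta\in\mathcal H:|\eta|\le10m(1+|\alpha|)\}$$

*there are a continuous injective family $\Gamma(\eta)$ of matrices (2.1) agreeing with $c$, and a continuous map $\varepsilon:\mathcal B\to\mathcal H$ with $\varepsilon=O_*(\delta)$, such that:*

(a) *$\Gamma(\eta)$ satisfies (2.2) if and only if*

$$\Pi(\eta^2-\mu\eta-\alpha)=\varepsilon(\eta).\tag{4.4}$$

(b) *Every positive definite matrix (2.1) that agrees with $c$ and satisfies (2.2) is one of the $\Gamma(\eta)$.*

(c) *Apart from the corner, $\Gamma(\eta)=\Gamma^\circ+O_*(\delta)$, and $\Gamma(\eta)_-\succ0$. If $\mu=0$ and $s=O_*(\delta^2)$, then*

$$S=2s-\frac{\chi\delta^2}m\sum_j\eta_j^2+O_*(\delta^3).\tag{4.5}$$

*Here $\chi$ is a fixed function in $\mathbb Q(b)$, independent of $m$, and $1\le\chi\le C/(1-b)$.*

*Proof.* We use a Lyapunov–Schmidt reduction with polynomial bounds.

*Step 1: the linear part.* Condition (2.2) says that

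$$F_l=(F_{l,0},F_{l,1})^\top:=\operatorname{Cov}(U_m,e_{m-l}\mid X_R)=0\qquad(1\le l\le m).$$

At $\Gamma^\circ$ the covariance matrix of $X_R$ is $\operatorname{diag}(T,\dots,T)$. Hence the derivatives of $F$ up to order three are $O_m(1)$ on a ball of radius $m^{-C}$, uniformly in $b$. When $B_0=T$, the Neumann series gives, up to terms of third order,

$$F_l=g_l-Mg_{l-m}-\sum_{j=1}^{m-1}(B_j-MB_{j-m})T^{-1}g_{l-j},\qquad M=B_mT^{-1}.\tag{4.6}$$

At $\Gamma^\circ$,

$$M=\begin{pmatrix}(3-b)/(4b)&1/2\\-1/(2b)&1/b\end{pmatrix}.$$

Put $u_l=y_l-\frac{1+b}2x_l$. For $0<l<m$, up to errors $O(\delta^3)$,

$$B_l=B_{-l}^*=\begin{pmatrix}0&x_l\\0&0\end{pmatrix},\qquad g_l=\binom{u_l}{x_l},\qquad g_{-l}=\binom{\bar c_{2,l}}{b\bar x_l}.$$

Use $g_m$ in place of the unknowns $x_m,y_m$. At $\Gamma^\circ$, the linear part of $F$ in the unknowns is then

$$F_l:\ \big(u_l-\tfrac b2\bar x_{m-l},\ \ x_l-\bar x_{m-l}\big)\quad(l<m),\qquad\qquad F_m:\ g_m.\tag{4.7}$$

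Accordingly, replace the unknowns by $\xi\in\mathcal H$ and $h$, where

$$\hat\xi_l=\tfrac12(x_l+\bar x_{m-l}),\qquad h=\big((u_l-\tfrac b2\bar x_{m-l})_{l<m},\ (x_l-\bar x_{m-l})_{l<m},\ g_m\big).$$

Split the equations into

$$G'=\big((F_{l,0})_{l<m},\ \tfrac12(F_{l,1}-\bar F_{m-l,1})_{l<m},\ F_m\big)=0,\qquad G''_l=F_{l,1}+\bar F_{m-l,1}=0.$$

The linear part of $G'$ is $h$. By the contraction principle, in a ball $|\xi|,|h|\le m^{-C}$ the equation $G'=0$ has a unique solution $h=h(\xi)$. It is continuous in $\xi$. With $r=|\xi|+\delta(1+|\alpha|)$, formula (4.6) gives $G'(\xi,0)=O_m(r^2)$, and so $h(\xi)=O_m(r^2)$.

*Step 2: the quadratic part.* On this solution, up to errors $O_m(r^2)$,

$$x_l=\bar x_{m-l}=\hat\xi_l,\qquad u_l=\tfrac b2\hat\xi_l,\qquad y_l=(b+\tfrac12)\hat\xi_l.\tag{4.8}$$

To the same accuracy, the second row of $(B_j-MB_{j-m})T^{-1}$ is $-\frac4{3b}\hat\xi_j(1,-\frac12)$. Also $g_{l-j}$ is $\hat\xi_{l-j}(b/2,1)^\top$ for $j<l$, and $\hat\xi_{l-j}(0,b)^\top$ for $j>l$. Thus, for $0<l<m$,

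$$F_{l,1}=x_l-\bar x_{m-l}+\frac{\mu\delta\hat\xi_l+\delta^2\hat\alpha_l}{3b}-\frac2{3b}\Big((1-b)\sum_{0<j<l}+\ b\sum_{l<j<m}\Big)\hat\xi_j\hat\xi_{l-j}+O_m(r^3).$$

Conjugating and replacing $l$ by $m-l$ exchanges the two sums. In $G''_l$ they therefore combine into a cyclic convolution, which is the Fourier transform of $\xi^2$. Hence $G''=0$ takes the form

$$\Pi(\xi^2-\mu\delta\xi-\delta^2\alpha)=O_m(r^3),\tag{4.9}$$

with a right side that is continuous in $\xi$. Setting $\xi=\delta\eta$ defines $\Gamma(\eta)$ and $\varepsilon$, and proves (a).

*Step 3: there are no other solutions.* If $\Gamma\succ0$, the Cauchy–Schwarz inequality and (4.1) give $g_l=O(\sqrt{1-b})$. So $|\xi|,|h|=O(m\sqrt{1-b})$. For large $C'$, the unknowns lie in the ball of Step 1, and (2.2) implies (4.9).

We claim that

$$|\Pi\xi^2|\ge|\xi|^2/(2m)\qquad(\xi\in\mathcal H).$$

Indeed, write $\min_j|\xi_j|=|\xi|-\gamma$. A sum of an odd number of signs has modulus at least $1$, so $0=|\sum_j\xi_j|\ge|\xi|-m\gamma$. Thus $\max_j\xi_j^2-\min_j\xi_j^2\ge\gamma|\xi|\ge|\xi|^2/m$, which proves the claim.

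For large $C'$ and $C''$, absorbing the error in (4.9) now gives

$$|\xi|^2/(4m)\le\delta|\xi|+\delta^2(2|\alpha|+1).$$

Hence $\xi/\delta\in\mathcal B$, which proves (b).

*Step 4: positive definiteness.* The first assertions of (c) follow from the construction and Lemma 4.1(a). Let $\mu=0$ and $s=O_*(\delta^2)$, and put

$$\beta=\sum_l|\hat\xi_l|^2=\frac{\delta^2}m\sum_j\eta_j^2.$$

By (4.6) and (4.8), the equation $F_m=0$ gives

$$g_m=\beta\Big(\tfrac{5-2b}3,\ \tfrac{2(1-b)}{3b}\Big)^\top+O_*(\delta^3).$$

Consequently $v^*\Delta v=2s+\chi_1\beta+O_*(\delta^3)$, where $\chi_1\in\mathbb Q(b)$ is bounded as $b\to1$.

On layers $0$ and $m$, the vector $\Delta v$ is $O_*(\delta^2)$. On any other layer $j$, (4.8) shows that it equals $\hat\xi_jw+O_*(\delta^2)$, where

$$w=V\psi+V^\top J\psi,\qquad V=\begin{pmatrix}0&1&b+\frac12\\0&0&1\\0&0&0\end{pmatrix}.$$

So the subtracted term in (4.2) is $\chi_2\beta+O_*(\delta^3)$, with $\chi_2=w^\top C_0^{-1}w$ evaluated at $\Gamma^\circ$.

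As $b\to1$, we have $w\to(\frac12,2,\frac12)^\top$. Its inner product with the coefficient vector $(b,-\frac{1+b}2,1)$ of $e_0$ tends to $-1$, while $\operatorname{Var}e_0\to0$. By Cauchy–Schwarz, $\chi_2\to\infty$. Also $\chi_2\le C/(1-b)$ by Lemma 4.1(a). Take $\chi=\chi_2-\chi_1$. ∎

### 4.3 The number of completions and the complexity of existence

**Theorem 4.1.** *Let $m\ge3$ be odd. There is a nonempty open set of partial matrices of order $(2,m)$, each of which has at least $2^{m-1}$ completions in $\mathrm{PD}_{\mathcal D}$.*

*Proof.* Fix an admissible $b$, and fix $s>0$ as in Lemma 4.1(c). Take $\alpha=0$ and $\mu=1$. The equation $\Pi(\eta^2-\eta)=0$ says that $(\eta_j-\frac12)^2$ does not depend on $j$. Its solutions in $\mathcal H$ are

$$\eta_j=\frac12-\frac{m\sigma_j}{2\sum_k\sigma_k},\qquad\sigma\in\{\pm1\}^m.$$

Only $\sigma$ and $-\sigma$ give the same solution, so there are $2^{m-1}$, all in the interior of $\mathcal B$.

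At each solution the derivative is a nonzero multiple of $h\mapsto\Pi(\sigma h)$. It is invertible on $\mathcal H$ because $\sum_k\sigma_k\ne0$. By Brouwer degree, for small $\delta$ equation (4.4) has a solution near each of these points. The corresponding matrices are positive definite, by Proposition 4.1(c) and the choice of $s$. All this holds for every $c$ within $\delta^3$ of (4.3). ∎

**Theorem 4.2.** *The following problem is NP-hard. Given $m$ and a partial matrix of order $(2,m)$ with entries in $\mathbb Q(i)$ written in binary, decide whether it has a completion in $\mathrm{PD}_{\mathcal D}$.*

*Proof.* We reduce from the NP-complete problem PARTITION [8]: given positive integers $a_1,\dots,a_{m-1}$, decide whether $\sum_j\sigma_ja_j=0$ for some signs $\sigma_j$. We may assume that $m$ is odd, since appending $A,A,2A$ with $A>\sum_ja_j$ does not change the answer.

Put $a_0=0$ and choose

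$$\alpha_j=a_j^2,\qquad\mu=0,\qquad b=1-m^{-C'},\qquad\delta=Q^{-C''},\qquad s=\frac{\chi\delta^2}{2m}\Big(\sum_ja_j^2+\frac1{4m}\Big),$$

where $C'$ and $C''$ are sufficiently large fixed integers. A partial matrix $c$ over $\mathbb Q(i)$ within $\delta^3/2$ of (4.3) can be computed in polynomial time. By Proposition 4.1 and Lemma 4.1(c), it has a completion exactly when (4.4) has a solution $\eta\in\mathcal B$ at which

$$\frac{mS}{\chi\delta^2}=\sum_ja_j^2+\frac1{4m}-\sum_j\eta_j^2+O_*(\delta)\tag{4.10}$$

is positive.

Suppose that $\sum_j\sigma_ja_j=0$, and put $\eta^\circ_j=\sigma_ja_j$, with $\eta_0^\circ=0$. The map $Lh=\Pi(2\eta^\circ h)$ on $\mathcal H$ has an inverse of norm at most $m$. Indeed, $Lh=k$ gives $2\eta_j^\circ h_j=k_j-k_0$ for $j\ne0$, and then $h_0=-\sum_{j\ne0}h_j$. Brouwer's theorem, applied to

$$h\mapsto L^{-1}\big(\varepsilon(\eta^\circ+h)-\Pi h^2\big)$$

on the ball of radius $2m\sup|\varepsilon|$, gives a solution $\eta=\eta^\circ+O_*(\delta)$ of (4.4). At this solution (4.10) is positive.

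Conversely, suppose that a completion exists. Equation (4.4) gives

$$\eta_j^2=a_j^2+\eta_0^2+O_*(\delta).$$

Positivity of (4.10) then gives $m|\eta_0|\le\frac12+O_*(\delta)$. For $j\ne0$ we have $\big||\eta_j|-a_j\big|\le|\eta_0|+O_*(\delta)$. Since $\sum_j\eta_j=0$,

$$\Big|\sum_{j\ne0}\operatorname{sgn}(\eta_j)a_j\Big|\le m|\eta_0|+O_*(\delta)<1.$$

The sum is an integer, so it is zero. ∎

**Remark 4.1.** The theorem also holds when the data and the completion must be real. Given $a_1,\dots,a_{(m-1)/2}$, put $a_0=0$ and $a_{m-j}=a_j$, and choose $c$ real. By the uniqueness in Step 1, conjugating $\Gamma(\eta)$ replaces $\eta_j$ by $\eta_{-j}$. Thus real matrices correspond to even vectors $\eta$, and $\varepsilon$ maps even vectors to even vectors. The proof above then runs in the even subspace of $\mathcal H$.

**Remark 4.2.** The answer for the constructed instances is unchanged by perturbations of size $\delta^3/2$, so the hardness does not come from testing exact equalities. However, $\delta$ can be exponentially small in the input length. We do not prove strong NP-hardness.

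## 5. The completion problem for order $(1,1,1)$

Theorem 2.1 is not available in three variables. Instead we study spectral measures that concentrate near two points of $\mathbb T^3$, where the moments have elementary limits. Throughout this section, $\{j,k,l\}=\{1,2,3\}$.

### 5.1 A family of spectral measures

For $\theta\in(\pi/2,\pi)$, take the triangle of perimeter $2$ with exterior angles $\theta_1=\theta_3=\theta$ and $\theta_2=2\pi-2\theta$. Let $\ell_j$ be the opposite sides and $A$ the area. The numbers $1-\ell_j$ are positive and sum to $1$. Hence

$$q_\tau(w)=1-\tau\sum_j(1-\ell_j)w_kw_l$$

is stable for $0\le\tau<1$. For $\nu>0$, let $\mu_\tau$ be the measure with density $2\pi A\nu|q_\tau|^{-2}$ with respect to normalized Haar measure on $\mathbb T^3$.

Write $w_j=(1+ix_j)/(1-ix_j)$ with $x_j$ real. Then

$$q_1\prod_j(1-ix_j)=-2\Big(i\sum_j\ell_jx_j+\sum_j\ell_jx_kx_l\Big).$$

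Integrate over $x_l$, using the law of cosines and the identity $\int_{\mathbb R}|a+a'x|^{-2}dx=\pi/|\operatorname{Im}(\bar aa')|$. The $(x_j,x_k)$ marginal of $\mu_1$ is

$$\frac{\nu\sin\theta_l}{4\pi}\cdot\frac{dx_j\,dx_k}{x_j^2-2x_jx_k\cos\theta_l+x_k^2}.\tag{5.1}$$

So $x_j$ has marginal $\nu\,dx_j/(4|x_j|)$. Given $x_j$, the law of $x_k$ is harmonic measure at the point $x_j\cos\theta_l+i|x_j|\sin\theta_l$ of the upper half-plane.

The mass of $\mu_\tau$ increases strictly with $\tau$, because the Taylor coefficients of $1/q_\tau$ are nonnegative and increase with $\tau$. By (5.1) and Fatou's lemma it tends to infinity as $\tau\to1$. For large $N$, let $\mu$ be the member of the family with mass $N$. Its parameter $\tau$ is continuous in $(\nu,\theta)$. It tends to $1$ locally uniformly as $N\to\infty$, since $N\le2\pi A\nu(1-\tau)^{-2}$.

For $|\operatorname{Im}s|<\pi/2$, put

$$Y_s(x)=\frac{xe^s-i}{xe^s+i},\qquad K(v,\theta)=\frac{v\sinh v+\theta\sin\theta}{\cosh v-\cos\theta},$$

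with removable singularities of $K$ filled in. Abbreviate $Y_j=Y_{s_j}(x_j)$.

**Lemma 5.1.** *As $N\to\infty$, locally uniformly in the parameters,*

$$\int Y_j\,d\mu\to\nu s_j,\qquad\int(1-Y_jY_k)\,d\mu\to\nu K(s_j-s_k,\theta_l),$$

*and $\int Y_1Y_2Y_3\,d\mu$ tends to a continuous limit.*

*Proof.* The measure $\mu$ is invariant under $w\mapsto\pm w,\pm\bar w$, so we may average each integrand over these four maps. Let $r$ be the distance to $\{\pm(1,1,1)\}$. Since $Y_s(0)=-1$ and $Y_s(\infty)=1$, each averaged integrand is $O(r^2)$. Also $\operatorname{Re}q_\tau$ is at least a constant times $r^2$ for $\tau\ge\frac12$. The function $r^{-2}$ is integrable on $\mathbb T^3$, so dominated convergence applies, locally uniformly. The limits are the integrals of the averaged functions against $\mu_1$.

For $|x_j|=e^t$, the average of $Y_j$ is $\frac12[\tanh(s_j+t)+\tanh(s_j-t)]$. Its integral over $t$ is $2s_j$. The two signs of $x_j$ give $\nu s_j$.

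By (5.1), $1-Y_jY_k$ is itself integrable against $\mu_1$. Integrating over $x_k$ evaluates the bounded holomorphic function $Y_{s_k}$ at the point given after (5.1). We have $Y_s(e^t)=\tanh\frac{t+s-i\pi/2}2$ for $0\le\operatorname{Im}t\le\pi$, and

$$\int_{\mathbb R}\Big(1-\tanh\tfrac{t+a}2\tanh\tfrac{t+a'}2\Big)dt=2(a-a')\coth\tfrac{a-a'}2\qquad(|\operatorname{Im}a|,|\operatorname{Im}a'|<\pi).$$

With $v=s_j-s_k$, the two signs of $x_j$ give

$$\frac\nu2\sum_\pm(v\pm i\theta_l)\coth\frac{v\pm i\theta_l}2=\nu K(v,\theta_l).\qquad∎$$

### 5.2 A fold in the limiting moments

Put $\omega=\pi/4$. For a small real number $\omega_2$, define

$$G=K(\rho+i\omega-i\omega_2,\theta)+i\rho+\omega+\omega_2\tan\omega_2,\qquad H=K(2\rho,2\pi-2\theta)+2\omega.$$

**Lemma 5.2.** *For a suitable $\omega_2$ there is a point $(\rho,\theta)$ with $H>0$, every neighborhood of which contains two regular points of the map $(\rho,\theta)\mapsto G/H\in\mathbb C$ with the same image and different values of $\theta$.*

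*Proof.* For large $\operatorname{Re}v$,

$$K(v,\theta)=v+2e^{-v}(v\cos\theta+\theta\sin\theta)+O(|v|e^{-2\operatorname{Re}v}).$$

Let $T$ be large, and set

$$\lambda=-\tfrac{3\pi\omega}2,\qquad\omega_2=2\sqrt2\,\lambda e^{\omega-T},\qquad\rho=T+t-\omega,\qquad Z=e^{-t}\cos\theta.$$

For bounded $t$, substitution gives

$$U+iV:=e^{T-\omega+i\omega}\Big(\frac GH-\frac{1+i}2\Big)=Z+\frac{(1-i)(\lambda-\omega Z)+Z\theta\tan\theta}{T+t}+O(e^{-T}).$$

The error bound also holds for derivatives in $(t,\theta)$. Put $W=T^2V+T(\lambda-\omega U)$. Then $(U,W)$ is an invertible real affine function of $G/H$. As $T\to\infty$, it converges locally in $C^2$ to $(Z,W_\infty)$, where

$$W_\infty=(\lambda-\omega Z)(t-\omega)-\omega Z\theta\tan\theta.$$

Along a level curve of $Z$ we have $dt/d\theta=-\tan\theta$, and therefore

$$\frac{dW_\infty}{d\theta}=-\frac{\lambda\sin\theta\cos\theta+\omega Z\theta}{\cos^2\theta}.$$

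On $Z=-1$ this derivative has a simple zero at $\theta=3\pi/4$. So for large $T$, the restriction of $W$ to the curve $U=-1$, parametrized by $\theta$, has a nondegenerate extremum. Points on its two sides with equal values of $W$ are the required pairs. ∎

**Proposition 5.1.** *The order $(1,1,1)$ is ambiguous.*

*Proof.* We apply Lemma 2.2 to the eight-dimensional real space $E=\{p:p_{k_1k_2k_3}=\bar p_{k_3k_2k_1}\}$.

*Step 1: a family of polynomials.* Fix $\omega_2$ as in Lemma 5.2. For real parameters $\rho,u,v_1,v_2$, put

$$\omega_1=\omega_3=\omega,\qquad(\rho_j)=(\rho,0,-\rho),\qquad(u_j)=(u,0,-u),\qquad v_3=v_1.$$

With $\omega_j'=\omega_j+v_j/N$ and $s_j=\rho_j+i\omega_j'$, define

$$z_j=e^{iu_j/N}\big(\sin\omega_j'+i\cos\omega_j'\,Y_j\big).$$

The function $Y_s$ maps the upper half-plane onto the disc with center $i\tan(\operatorname{Im}s)$ and radius $\sec(\operatorname{Im}s)$. So $w_j\mapsto z_j$ is an automorphism of the unit disc. Changing variables and clearing denominators shows that the image of $\mu$ has density $|p|^{-2}$ for some $p\in\mathcal S_{(1,1,1)}$.

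The involution $x\mapsto(1/x_3,1/x_2,1/x_1)$ preserves $\mu$ and acts as $z\mapsto(\bar z_3,\bar z_2,\bar z_1)$. Hence $p\in E$. As $N\to\infty$, the polynomial $p$ converges locally uniformly in the parameters. The limit has $p(0)>0$, because $q_1$ has no zeros in the open polydisc.

To adjust the corner we use the classical Schur step. Put $\tilde p(z)=z_1z_2z_3\overline{p(1/\bar z)}$ and

$$p_\kappa=\frac{p+\kappa\tilde p}{\sqrt{1-\kappa^2}}\qquad(-1<\kappa<1).$$

Since $|\tilde p|\le|p|$ on the closed polydisc, $p_\kappa\in\mathcal S_{(1,1,1)}\cap E$. On $\mathbb T^3$,

$$|p_\kappa|^{-2}=|p|^{-2}-2\operatorname{Re}\frac{\kappa z_1z_2z_3}{p\,(p+\kappa\tilde p)}.$$

Thus $\kappa$ does not affect the two-dimensional marginals. Among the specified entries it changes only $c_{111}$, by the strictly decreasing function $-\kappa/[p(0)(p(0)+\kappa\tilde p(0))]$.

*Step 2: the limit of the data.* Put $\hat Y_j=(z_j-\sin\omega_j)/(i\cos\omega_j)$. The integrals of

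$$\hat Y_1,\qquad\hat Y_2,\qquad1-\hat Y_1\hat Y_2,\qquad1-\hat Y_1\hat Y_3,\qquad\hat Y_1\hat Y_2\hat Y_3$$

are affine coordinates on $\{c\in E:c_0=N\}$, with values in $\mathbb C\times i\mathbb R\times\mathbb C\times\mathbb R\times i\mathbb R$. Evaluating them at $\Phi(p_\kappa)$ defines a continuous map $\Theta_N$ of the seven parameters $(\nu,\rho,\theta,u,v_1,v_2,\kappa)$.

Expansion gives

$$\hat Y_j=Y_j+\frac{u_j(\tan\omega_j+iY_j)-v_j(i+Y_j\tan\omega_j)}N+O(N^{-2}).$$

By Lemma 5.1, $\Theta_N$ converges locally uniformly to a continuous map $\Theta$, whose first four components are

$$\begin{aligned}\Theta^1&=\nu(\rho+i\omega)+u-iv_1,\\ \Theta^2&=i(\nu\omega_2-v_2),\\ \Theta^3&=\nu K(\rho+i\omega-i\omega_2,\theta)-iu+v_1+v_2\tan\omega_2,\\ \Theta^4&=\nu K(2\rho,2\pi-2\theta)+2v_1.\end{aligned}$$

The fifth component is strictly monotone in $\kappa$. Moreover,

$$\Theta^3+i\operatorname{Re}\Theta^1+\operatorname{Im}\Theta^1+\tan\omega_2\operatorname{Im}\Theta^2=\nu G,\qquad\Theta^4+2\operatorname{Im}\Theta^1=\nu H.$$

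*Step 3: two preimages.* Take a pair of points from Lemma 5.2. At each, set $\nu=1/H$ and choose $u,v_1,v_2$ so that $\Theta^1=\Theta^2=0$. This gives two regular points of $(\Theta^1,\dots,\Theta^4)$ with the same image. If the pair is close enough, we can choose the two values of $\kappa$ so that the fifth components also agree.

The map $\Theta$ is injective near each of the two resulting points, so it has local degree $\pm1$ there. Take small closed balls around them with disjoint ranges of $\theta$. For large $N$, the image of each ball under $\Theta_N$ contains a fixed neighborhood of the common value.

The polynomials from the two balls are different for large $N$. Indeed, their $(z_1,z_2)$ marginal densities converge locally uniformly away from the two singular points. In the limit, $z_1$ and $z_2$ are fixed functions of $e^\rho x_1$ and $x_2$. The density (5.1) in these variables determines $\cos\theta$, so the two compact families of limits are disjoint.

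We have obtained a relatively open subset of $\{c\in E:c_0=N\}$ whose points have two preimages in $E$. Its positive multiples form an open subset of $E$ with the same property. ∎

## 6. The orders for which completions are unique

Two more small orders are needed. In each of them a single scalar equation suffices.

**Example 6.1 (order $(2,2)$).** Let $E$ be the space of real polynomials. Start from $\Gamma^\circ$ of §4.1 with $m=2$, and increase its corner slightly so that it is positive definite. By (4.7) and the implicit function theorem, the equations $F_{1,0}=0$ and $F_2=0$ determine $y_1,x_2,y_2$ as smooth real functions of $x=x_1$ and of nearby real data.

Now change $c_{0,2}$ to $3(1-\gamma)/(4b)$. The covariances of $X_{1,2}$ and $e_1$ with $X_R=(X_{0,0},X_{1,0},X_{0,1},X_{1,1})$ are $(0,c_{0,2},0,0)$ and $(0,bx,0,0)$. The covariance matrix of $X_R$ is tridiagonal, with unit diagonal and off-diagonal entries $\frac12,x,\frac12$. The remaining equation is therefore

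$$F_{1,1}=x\Big(1-\frac{1-\gamma}{1-16x^2/9}\Big)=0.$$

For small $\gamma>0$ it has the three simple roots $0,\pm\frac34\sqrt\gamma$. All three give positive definite matrices, by continuity. They persist under small real changes of the data. By Lemma 2.2, $(2,2)$ is ambiguous.

**Example 6.2 (order $(3,3)$).** Let $E$ be the real span of $1$, $z_1z_2$, $(z_1z_2)^2$, $(z_1z_2)^3$ and $z_1^3+z_2^3$. For data in $E$, look for a real $\Gamma$ with $c_{k,l}=0$ unless $k\equiv l\pmod3$, and with $c_{1,-2}=c_{2,-1}=x$.

Only three equations in (2.2) are then nontrivial. One determines $c_{3,-3}$, which occurs in no other. The other two coincide by symmetry, and say that $\operatorname{Cov}(X_{2,3},X_{3,1}\mid X_{0,1},X_{1,2},X_{2,0})=0$. For $c_{0,0}=1$, $c_{1,1}=\frac34$, $c_{2,2}=r$ and $c_{3,0}=0$, this reads

$$x=\begin{pmatrix}0&x&\frac34\end{pmatrix}\begin{pmatrix}1&\frac34&x\\\frac34&1&x\\x&x&1\end{pmatrix}^{-1}\begin{pmatrix}r\\\frac34\\0\end{pmatrix},$$

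that is,

$$x\Big(\frac12-2r-\frac{r+3/4}{7-8x^2}\Big)=0.$$

For $r$ slightly less than $\frac{11}{60}$, there are three simple roots near $0$.

The Toeplitz matrix with first row $(1,\frac34,\frac{11}{60})$ is positive definite. Choose $c_{3,3}$ so that its $4\times4$ Toeplitz extension is positive definite too. At $r=\frac{11}{60}$ and $x=0$, the matrix $\Gamma$ is a direct sum of principal submatrices of this extension. So the three roots give positive definite matrices. They persist for nearby data in $E$, and Lemma 2.2 shows that $(3,3)$ is ambiguous.

**Theorem 6.1.** *Let $n=(n_1,\dots,n_d)$ with all $n_i\ge1$. Every complex stationary partial matrix of order $n$ has at most one completion in $\mathrm{PD}_{\mathcal D}$ if and only if $d=1$, or $d=2$ and $\min(n_1,n_2)=1$. For every other order, all partial matrices in some nonempty open set have at least two completions.*

*Proof.* The cases of uniqueness are Proposition 3.2.

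For the rest, suppose that $n'=(n_1',\dots,n_{d'}')$ is ambiguous, where $d'\le d$ and $n_i'=\lfloor n_i/j_i\rfloor$ for some positive integers $j_i$. Let $E$ consist of the polynomials in $z_1^{j_1},\dots,z_{d'}^{j_{d'}}$ that belong to $\mathrm I_{\mathcal D}$. The restriction of $\Phi$ to $E$ is a copy of the map $\Phi$ for order $n'$. By Lemma 2.2, $n$ is ambiguous.

If $d\ge3$, take $j_i=n_i$ for $i\le3$ and apply Proposition 5.1.

If $d=2$ and $n_1,n_2\ge2$, take $j_i=\lfloor n_i/2\rfloor$. Then $n_i'=2$, unless $n_i=3$, in which case $n_i'=3$. Up to exchanging the variables, $n'$ is $(2,2)$, $(2,3)$ or $(3,3)$. These are ambiguous by Example 6.1, Theorem 4.1 and Example 6.2, respectively. ∎

**Remark 6.1.** The construction in §5 uses complex coefficients. We do not determine whether two real stable polynomials of order $(1,1,1)$ can give the same partial matrix.
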